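# Escaping Inertia in Social Learning from a Broad Summary Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study normal-quadratic social learning in which signals have a common error within each cohort, and each cohort observes, without noise, one weighted average of the $n$ past cohort actions. The weights are fixed in advance, may be negative, and must eventually give an effective sample size of at least $bn$. We ask how much precision can be guaranteed at all late dates. With nonnegative weights it is at most of order $\ln n$. With signed weights there is a threshold at $b=1/2$. Above it the best guarantee is still logarithmic, and we find the constant. Below it the guarantee is polynomial, and the best exponent $\gamma$ solves $\gamma\,(1+\frac{2b\gamma}{1-2b})^2=1$. At the threshold, the boundary between feasible and infeasible guarantees is the two-thirds fractional iterate of the logarithm.

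## 1 Introduction

We ask whether a statistic that summarizes a large share of past actions must make social learning slow. In Larson's model [9], each new cohort sees the mean action in a pool of its predecessors. If the pool has size $P_n$ at stage $n$, precision grows like $\sum_{m\le n}1/P_m$. A pool that retains a fixed fraction of history therefore delivers precision of order $\ln n$, where pooling the signals would deliver order $n$. The remedy in that model is to keep the pool small.

Those who publish statistics often have reasons to refuse this remedy. An agency that reports savings rates may be barred from releasing a figure dominated by a few respondents. A rating platform may want a score that no small group of users can move. Both may still be free to choose their formula, for instance by adjusting for a trend. We model such a publisher. She may use any weights that sum to one, provided that the statistic is *broad*: its effective sample size must eventually be at least a fraction $b$ of the number of past cohorts. Agents know the formula, see only its current value, and act in their own interest.

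We judge a formula by the precision it guarantees at all late dates. Nonnegative weights cannot guarantee more than order $\ln n$, whatever $b>0$ is (Proposition 1). For signed weights, Propositions 2–4 give the answers illustrated in Table 1. Proposition 5 adds that the full-information rate $n$ is compatible with an effective sample size of order $n/\ln n$, and with no larger order. Among Larson's pools, rate $n$ requires a bounded effective sample size.

| Breadth $b$ | $1$ | $0.8$ | $0.5$ | $0.4$ | $0.25$ | $0.1$ |
|---|---|---|---|---|---|---|
| Precision | $2\ln n$ | $4\ln n$ | $\ln^{[2/3]}n$ | $n^{1/4}$ | $n^{0.466}$ | $n^{0.719}$ |

Table 1: The frontier of guaranteed precision when private signals have unit variance. The results identify the constant for $b>1/2$, the order of iteration for $b=1/2$, and the exponent for $b<1/2$. Applying $\ln^{[2/3]}$ three times gives $\ln\ln$.

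The mechanism turns imitation to the publisher's advantage. Well-informed agents nearly copy the statistic, so their own signals leave only a faint trace in their actions. Extracting that trace at once would take large weights, which breadth forbids. The publisher can instead exaggerate it slightly, let the next cohorts copy the exaggeration, and repeat. This feedback amplifies the trace when $b<1/2$. Once the trace is large enough, it can be used to cancel the inherited error exactly. The main difficulty is to show that amplifying many batches of signals at the same time does no better than amplifying one at a time.

The closest work is Larson [9], which builds on Vives [11]. Larson takes the weights as given and nonnegative. His planner can restore rate $n$ in the statistic, but does so by dictating how agents use their signals. Eyster and Rabin [4] show that rational agents often put negative weight on some of the actions they observe. Dasaratha and He [3] show that this need not deliver much: agents who see any fixed number of preceding generations asymptotically aggregate at most four signals per generation. In those papers each agent chooses weights to improve her own estimate. Our publisher chooses them for their effect on much later cohorts.

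Acemoglu, Makhdoumi, Malekian and Ozdaglar [1] compare the speed of learning from full review histories and from summaries. Hörner and Lambert [5] design linear ratings to motivate effort, and Kremer, Mansour and Perry [7] design disclosure to encourage exploration. With binary actions and regular signal tails, Brandl, Huang and Jain [2] show that disclosure alone cannot turn an infinite expected number of mistakes into a finite one. We know of no earlier result on the best speed of social learning under a breadth constraint. Two of our tools are standard: recursive least squares, and the determinant argument used to analyze it by Lai and Wei [8].

Section 2 sets out the model. Section 3 gives the benchmarks and the three regimes. Section 4 treats the full-information rate, and Section 5 concludes. Proofs follow the references.

## 2 The Model

Agents and signals are as in [9]. A unit mass of agents arrives at each stage $n=1,2,\dots$. Each agent has a diffuse prior about $\theta$ and chooses an action to minimize her expected squared distance from it. Her private signal is $\theta$ plus a cohort error $\varepsilon_n\sim N(0,v_c)$ plus an individual normal error of variance $v-v_c\ge0$. All errors are independent, and we assume $v_c>0$ throughout. Individual errors average out, so the cohort's mean signal is $s_n=\theta+\varepsilon_n$. Its mean action is $x_n$.

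After stage $n$ the publisher announces
$$y_n=\sum_{m=1}^n\lambda_{nm}x_m,\qquad \sum_{m=1}^n\lambda_{nm}=1 .$$
The weights are deterministic and commonly known, and we call the whole array a *statistic*. An agent in cohort $n+1$ sees only $y_n$ and her own signal. Let $\kappa_n=E(y_n-\theta)^2$ and $\tau_n=1/\kappa_n$.

**Def.** The *breadth* of the statistic at stage $n$ is $B_n=1/\sum_m\lambda_{nm}^2$. For $b\in(0,1]$, the statistic is *$b$-broad* if $B_n\ge bn$ for all large $n$.

Breadth is Kish's effective sample size [6], or the reciprocal of the Herfindahl index of the weights. The plain mean $\bar x_n=(x_1+\dots+x_n)/n$ has the largest possible breadth, $n$. We will use the constants
$$D=\frac1b,\qquad \eta=\sqrt{D-1},\qquad g=\frac{\eta^2-1}{2}=\frac{1-2b}{2b}.$$

## 3 Equilibrium

The first cohort follows its signals, so $x_1=s_1$. Whatever the signs of the weights, $y_n-\theta$ is centered normal and independent of later errors. Agents weight their two sources by precision, which gives
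$$x_{n+1}=(1-\alpha_{n+1})y_n+\alpha_{n+1}s_{n+1},\qquad \alpha_{n+1}=\frac{\kappa_n}{\kappa_n+v}.\tag{1}$$
An agent in cohort $n+1$ has expected loss $1/(\tau_n+1/v)$, so results about $\tau_n$ are also results about welfare. Pooling all signals would give precision $n/v_c$. Hence $\kappa_n\ge v_c/n$.

### 3.1 Benchmarks

Larson's pools correspond to $y_n=(1-1/P_n)y_{n-1}+x_n/P_n$, where $P_1=1$ and the increments of $P_n$ lie in $[0,1]$ and converge. His Proposition 2 states that $\tau_n/\sum_{m\le n}P_m^{-1}$ has a finite positive limit.

**Remark 1** *For these pools $B_n^{-1}=(1-1/P_n)^2B_{n-1}^{-1}+P_n^{-2}$, so $P_n\le B_n\le2P_n-1$ by induction. Precision is therefore of order $\sum_{m\le n}1/B_m$.*

Within this family, breadth alone determines speed. The logarithmic barrier extends to all nonnegative weights.

**Proposition 1** *Every $b$-broad statistic with nonnegative weights has $\liminf v\tau_n/\ln n\le24/b$.*

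### 3.2 The Speed of Learning when $b>1/2$

To see why one half matters, imagine that agents copy the statistic exactly. By the Cauchy–Schwarz inequality, the breadth constraint keeps $y_n$ within $\eta$ standard deviations of the mean of past actions. A new action at that distance multiplies the variance of past actions by about $1+(\eta^2-1)/n$. Dispersion can thus grow at most like $n^g$, and $g$ changes sign at $b=1/2$.

**Proposition 2** *Let $b>1/2$. Every $b$-broad statistic satisfies*
$$\liminf_{n\to\infty}\frac{v\tau_n}{\ln n}\le\frac{2}{1-\sqrt{1/b-1}},$$
*and for some $b$-broad statistic $v\tau_n/\ln n$ converges to this bound.*

The bound is attained by adding a simple momentum term to the plain mean.

### 3.3 The Speed of Learning when $b<1/2$

**Proposition 3** *Let $b<1/2$, and let $\gamma\in(0,1)$ solve*
$$\gamma\Big(1+\frac{2b\gamma}{1-2b}\Big)^2=1.\tag{2}$$
*Some $b$-broad statistic has $\liminf\tau_n/n^\gamma>0$. Every $b$-broad statistic has $\liminf\ln\tau_n/\ln n\le\gamma$.*

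The intuition for (2) is as follows. Signals received around stage $n$ enter actions with weight about $n^{-\gamma}$. Amplifying them to full weight takes until stage $n^\rho$, where $\rho=1+\gamma/g$. They then supply precision of order $n$. This must suffice until the next batch is ready, at stage $n^{\rho^2}$. Hence $\gamma\rho^2=1$.

### 3.4 The Threshold Case

The case $b=1/2$ needs a scale between logarithms and powers, which fractional iteration provides [10]. Define the super-logarithm by $\operatorname{slog}z=z$ on $[0,1]$ and $\operatorname{slog}e^z=1+\operatorname{slog}z$ for $z\ge0$. For large $z$, define $\ln^{[r]}z$ by
$$\operatorname{slog}(\ln^{[r]}z)=\operatorname{slog}z-r .$$
Then $\ln^{[1]}=\ln$, and orders add under composition.

The function slog is increasing and 1-Lipschitz, and $\operatorname{slog}z=3+\operatorname{slog}(\ln\ln\ln z)$ for large $z$. So $\operatorname{slog}z^K-\operatorname{slog}z\to0$ for every $K>0$. In particular, for fixed $\delta>0$ and $z\to\infty$,
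$$\operatorname{slog}z'\le\operatorname{slog}z-\delta\quad\Longrightarrow\quad z'\le z^{o(1)}.\tag{3}$$
For $0<r<1$, the function $\ln^{[r]}n$ therefore grows faster than every power of $\ln n$ and more slowly than every positive power of $n$.

**Proposition 4** *If $r>2/3$, some $\frac12$-broad statistic has $\tau_n\ge\ln^{[r]}n$ for all large $n$. If $r<2/3$, none does.*

At the threshold a trace can be preserved but not amplified, and it moves the mean at a steady pace in $\ln n$. A batch collected at stage $n$ is thus ready at about stage $\exp(\tau_n)$. If $\tau_n=\ln^{[r]}n$, this takes $1-r$ units of slog time. As before, the information in use can be two such cycles old, so $r=2(1-r)$.

## 4 Extension: Learning at the Full-Information Rate

The exponent in (2) tends to one as $b\to0$. To reach rate $n$ itself, the fraction $B_n/n$ needs to fall only logarithmically.

**Proposition 5** *For every $p>0$, some statistic has $B_n\ge pn/\ln n$ for all large $n$ and $\liminf\tau_n/n>0$. Every statistic with $B_n\ln n/n\to\infty$ has $\liminf\tau_n/n=0$.*

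## 5 Concluding Remarks

A broad statistic is bound to the logarithmic rate if its weights are nonnegative, or if its effective sample size exceeds a fixed fraction greater than one half. Otherwise a well-chosen formula escapes that rate, with no transfers and no change in agents' preferences.

Three limits should be noted. The impossibility results concern guarantees at all late dates, and do not exclude higher precision at selected dates. Proposition 4 does not decide the case $r=2/3$. Finally, the constructions are asymptotic and rely on exact observation. Measurement noise of the kind studied by Vives [11] would be amplified along with the signals, and we have not determined the frontier in that case.

## 6 Proofs

Errors do not depend on $\theta$, so we set $\theta=0$. For a random variable $Z$, write $|Z|=(EZ^2)^{1/2}$. If $Z=\sum c_mx_m$, write $\|Z\|^2=\sum c_m^2$, and call $Z$ an *estimate* if $\sum c_m=1$. The coefficients are unique because each action puts positive weight on a new signal. Thus $B_n=\|y_n\|^{-2}$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $b,v,v_c$ and, in the impossibility proofs, on the hypothesized rate.

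For a real sequence $f$, let $X_n^f$ and $Y_n^f$ be the values of $x_n$ and $y_n$ when $s_m=f_m$ for all $m$. If $f$ is the indicator of a set $I$, we write $X_n(I)$ and $Y_n(I)$. These are the total weights on the signals in $I$. By (1), $|x_{n+1}|^2\le\kappa_n$, so Cauchy–Schwarz gives
$$X_{n+1}(I)^2,\ Y_n(I)^2\le\#I\cdot\kappa_n/v_c.\tag{4}$$

Let $\mu_n$ and $\sigma_n$ be the mean and standard deviation of $X^f_1,\dots,X^f_n$. Then
$$\mu_{n+1}=\mu_n+\frac{X^f_{n+1}-\mu_n}{n+1},\qquad \sigma_{n+1}^2\le\frac{n\sigma_n^2+(X^f_{n+1}-\mu_n)^2}{n+1}.\tag{5}$$
If $B_n\ge bn$, then $\sum_m(\lambda_{nm}-1/n)^2\le\eta^2/n$. Hence
$$|Y^f_n-\mu_n|\le\eta\sigma_n,\qquad |X^f_{n+1}-\mu_n|\le\eta\sigma_n+\alpha_{n+1}(|\mu_n|+|f_{n+1}|).\tag{6}$$

### Proposition 1

If the claim fails, then $\alpha_{n+1}\le\kappa_n/v\le a/\ln n$ for large $n$, with $a<b/24$. Take $k$ large, $I=\{1,\dots,k\}$ and $G(z)=(1+\ln z)^{-1/3}$. For $m\le k$ we have $X_m(I)=1\ge G(m)$.

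Suppose $X_m(I)\ge G(m)$ for all $m\le n$, where $n\ge k$. By Cauchy–Schwarz, the last $\lfloor bn/4\rfloor$ actions have total weight at most $1/2$ in $y_n$. The others have indices at most $e^{-b/4}n$. Since the weights are nonnegative,
$$Y_n(I)\ge\tfrac12G(n)+\tfrac12G(e^{-b/4}n)=G(n)\Big(1+\frac{b/24+o(1)}{\ln n}\Big).$$
So $X_{n+1}(I)=(1-\alpha_{n+1})Y_n(I)\ge G(n+1)$, and the induction continues. By (4), $\kappa_n\ge v_cG(n)^2/k$ for all $n\ge k$. This contradicts $\kappa_n=O(1/\ln n)$. ∎

### Proposition 2

**Upper bound.** If it fails, then $\alpha_{n+1}\le\kappa_n/v\le a/\ln n$ for large $n$, with $a<(1-\eta)/2$. Choose $h<1/2$ such that $h':=\eta h+a<h$. Let $f$ be the indicator of $\{1,\dots,k\}$, with $k$ large.

We claim that $\mu_n>0$ and $\sigma_n\le h\mu_n/\ln n$ for all $n\ge k$. This holds at $k$. If it holds at $n$, then (5) and (6) give
$$\mu_{n+1}\ge\mu_n\Big(1-\frac h{n\ln n}\Big),\qquad \sigma_{n+1}^2\le\Big(\frac{\mu_n}{\ln n}\Big)^2\Big(h^2-\frac{h^2-h'^2}{n+1}\Big).$$
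The ratio $\mu_n/\ln n$ falls by a proportion at most $O(1/(n\ln n))$, so the claim holds at $n+1$.

It follows that $Y^f_n\ge\mu_n/2\ge c(\ln n)^{-h}$ for some $c>0$. As $2h<1$, (4) contradicts $\kappa_n=O(1/\ln n)$.

**Attainment.** Publish $\bar x_n$ until a large stage $k$. By Larson's Proposition 2, $|\bar x_k|$ is then as small as we like. From stage $k$ on, publish
$$y_n=\bar x_n+\eta\Delta_n,\qquad\text{where }\Delta_k=0,\quad \Delta_{n+1}=\frac n{n+1}(\Delta_n+\bar x_{n+1}-\bar x_n).$$
The coefficients of $\Delta_n$ sum to zero, so they are orthogonal to those of $\bar x_n$ and $\bar x_{n+1}$. Also $\|\bar x_{n+1}-\bar x_n\|^2=1/(n(n+1))$. Induction gives $\|\Delta_n\|^2\le1/n$, and so $\|y_n\|^2\le D/n$.

Put $e_n=\alpha_{n+1}(\varepsilon_{n+1}-y_n)$ and $W_n=\bar x_n+\frac\eta{1-\eta}\Delta_n$. From (1),
$$\Delta_{n+1}=\Big(1-\frac{1-\eta}{n+1}-\frac\eta{(n+1)^2}\Big)\Delta_n+\frac{n\,e_n}{(n+1)^2},$$
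$$W_{n+1}=W_n+\frac{1+O(1/n)}{(1-\eta)(n+1)}\,e_n+O(n^{-2})\Delta_n .$$

Write $w=|W_n|$, and suppose that $w\le|\bar x_k|$ and $|\Delta_n|\le w^2$, as holds at $n=k$. Then $\kappa_n$, $v\alpha_{n+1}$ and $E(W_ny_n)$ all equal $w^2(1+O(w))$. Moreover $1/n=O(w^2)$, because $\kappa_n\ge v_c/n$. Since $\varepsilon_{n+1}$ is independent of the past,
$$|W_{n+1}|^2=w^2-\frac{2w^4(1+O(w))}{(1-\eta)v(n+1)},\qquad |\Delta_{n+1}|^2\le w^4\Big(1-\frac{2(1-\eta)+O(w)}{n+1}\Big).$$
Both suppositions therefore hold at $n+1$, and
$$|W_{n+1}|^{-2}-|W_n|^{-2}=\frac{2+O(w)}{(1-\eta)v(n+1)}.$$
Summing shows first that $w\to0$, and then that $v\tau_n/\ln n\to2/(1-\eta)$. ∎

### Lemmas for the Constructions

From now on $D\ge2$. Call an estimate $Z$ *flat at $n$* if it uses only $x_1,\dots,x_n$ and $\|Z\|^2\le1.1/n$.

**Lemma 1** *(Starting up) Let $k\ge2$ and $n\ge100k$. Ignoring breadth, one can choose $y_1,\dots,y_{n-1}$ so that there are estimates $u,w$, flat at $n$, with $|u|^2\asymp1$ and $|w|^2\asymp1/k$.*

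**Proof.** Choose $y_1,\dots,y_{k-1}$ arbitrarily. By (1), each of $s_1,\dots,s_k$ is an estimate built from $x_1,\dots,x_k$. Show cohorts $k+1,\dots,n$ the two estimates $(s_1+\dots+s_k)/k\pm(s_1-s_2)$ alternately. Both have variance $v_c(2+1/k)$, so these cohorts share one weight $\alpha\le5/7$.

Let $x^\pm$ be the average of the first $\lfloor(n-k)/2\rfloor$ actions of each kind. Take $w=(x^++x^-)/2$ and $u=w+(x^+-x^-)/10$. Then $\|w\|^2\le\|u\|^2\le1.04/(n-k-1)\le1.1/n$. Also $|w|^2=(1-\alpha)^2v_c/k+O(1/n)$, where the last term is nonnegative, and $|u|^2\asymp1$. ∎

**Lemma 2** *(One cycle) There is $c_*>0$ with the following property. Suppose $n\ge100$, the values $y_1,\dots,y_{n-1}$ have been chosen, and $u,w$ are flat at $n$. Let $\kappa=|w|^2$ and $0<a\le\min(1,|u|^2)$. Put $\zeta=1$ if $g>0$ and $\zeta=a$ if $g=0$, and assume $\kappa\le c_*a\zeta^2$.*

*Then there are a stage $n'>2n$, a choice of $y_n,\dots,y_{n'-1}$ with $B_k\ge bk$, and estimates $u',w'$ flat at $n'$, such that:*

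1. *$\kappa_k=|u|^2$ for $n\le k<k_0:=n+\lfloor n/10\rfloor$, and $\kappa_k\lesssim\kappa$ for $k_0\le k<n'$;*
2. *$|w'|^2\asymp1/n$ and $|u'|^2\asymp\zeta^2\kappa+1/n$;*
3. *$n'\asymp na^{-1/g}$ if $g>0$, and $\ln(n'/n)\asymp1/a$ if $g=0$.*

**Proof.** *Step 1: Collect a batch.* Publish $u$ at stages $n\le k<k_0$. This is allowed because $\|u\|^2\le1.21/k$. Cohorts $n+1,\dots,k_0$ use a common weight $\alpha\ge a/(1+v)$. If $\hat x$ is their average action, their average signal is $\hat s=(\hat x-(1-\alpha)u)/\alpha$. So $\hat s$ is an estimate, and $\|\hat s-w\|^2\lesssim1/(a^2n)$.

Set
$$\Theta_{k_0}=(w,\ \hat s-w)^\top,\qquad A_{k_0}=\operatorname{diag}(n/1.21,\ c_0a^2n),$$
with $c_0>0$ small. The inequality $(x+y)^2\le1.1x^2+11y^2$ shows that, for $k=k_0$,
$$\|z^\top\Theta_k\|^2\le z^\top A_k^{-1}z\quad\text{for all }z\in\mathbb R^2.\tag{7}$$

*Step 2: Amplify it.* For $k\ge k_0$, let $z_k=(1,\phi_k)^\top$, with $\phi_k\in[0,1]$ chosen below. Publish $y_k=z_k^\top\Theta_k$ and update by least squares:
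$$A_{k+1}=A_k+z_kz_k^\top,\qquad \Gamma_k=A_{k+1}^{-1}z_k,\qquad \Theta_{k+1}=\Theta_k+\Gamma_k(x_{k+1}-y_k).$$
Every $(1,\phi)\Theta_k$ is an estimate. Since $A_{k+1}\Theta_{k+1}=A_k\Theta_k+z_kx_{k+1}$, we have
$$\|p^\top A_{k+1}\Theta_{k+1}\|^2=\|p^\top A_k\Theta_k\|^2+(p^\top z_k)^2$$
for every $p\in\mathbb R^2$. Hence (7) persists.

Put $P_k=(A_k)_{11}$, $\bar\phi_k=(A_k)_{12}/P_k$ and $S_k=\det A_k/P_k$. For $z=(1,\phi)^\top$, the right side of (7) is
$$h_k(\phi)=\frac1{P_k}+\frac{(\phi-\bar\phi_k)^2}{S_k}.$$
The updates are
$$P_{k+1}=P_k+1,\qquad \bar\phi_{k+1}=\bar\phi_k+\frac{\phi_k-\bar\phi_k}{P_{k+1}},\qquad S_{k+1}=S_k+\frac{P_k}{P_{k+1}}(\phi_k-\bar\phi_k)^2.$$
Note that $k/1.4\le P_k\le k$, $k-P_k=O(n)$, $\bar\phi_k\in[0,1]$ and $S_k\lesssim k$.

Let $\psi_k=\bar\phi_k+\sqrt{S_k(D/k-1/P_k)}$, so that $h_k(\psi_k)=D/k$. Take $\phi_k=\psi_k$ until the first stage $k_1$ at which $\psi_k\ge1$. Take $\phi_k=1$ from $k_1$ until $n'=100k_1$. In this last phase $1/h_{k+1}(1)=1/h_k(1)+1$, by the rank-one inversion formula. So $B_k\ge bk$ throughout, and $h_{n'}(1)\le1/(0.99n')$.

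For $k<k_1$ we have $\ln(S_{k+1}/S_k)=(D-1)/k+O(n/k^2)$. Therefore, for $k\le k_1$,
$$\omega_k:=\sqrt{S_k/k}\asymp a(k/k_0)^g,\qquad \psi_k\asymp\omega_k+\sum_{k_0\le j<k}\omega_j/j.\tag{8}$$
The last expression is of order $a(k/k_0)^g$ if $g>0$, and of order $a(1+\ln(k/k_0))$ if $g=0$. So $k_1$ is finite, and this expression is of order one at $k_1$. This gives part 3 and $\omega_{k_1}\asymp\zeta$.

Now $S_{n'}\ge S_{k_1}\gtrsim\zeta^2n'$, and $\|(0,1)\Theta_{n'}\|^2\le1/S_{n'}$ by (7). The triangle inequality gives a constant $c_1\in(0,1/4)$ such that
$$(1,\phi)\Theta_{n'}\ \text{ is flat at }n'\text{ whenever }|\phi-1|\le2c_1\zeta.\tag{9}$$

*Step 3: Control the departures from copying.* The Euclidean length of $\Gamma_k$ satisfies
$$|\Gamma_k|^2\le\operatorname{tr}(A_k^{-1})\,h_k(\phi_k)\lesssim\frac D{kS_k}.$$
Also $\omega_k\ge\omega_{k_1}/10$ for $k_1\le k\le n'$. With (8), summing over $k_0\le k<n'$ gives
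$$\sum|\Gamma_k|\lesssim\frac1{a\zeta},\qquad \sum|\Gamma_k|^2\lesssim\frac1{a^2n}.\tag{10}$$

By (1),
$$\Theta_{k+1}=(\mathrm{Id}-\alpha_{k+1}\Gamma_kz_k^\top)\Theta_k+\alpha_{k+1}\Gamma_k\varepsilon_{k+1}.$$
So $\Theta_k=M_k\Theta_{k_0}+\Xi_k$, where $M_k$ is a deterministic matrix and $\Xi_k$ involves only errors dated after $k_0$.

Put $\chi=\kappa/(a\zeta)\le c_*\zeta$. Suppose that $\alpha_{j+1}\le K\kappa$ for $k_0\le j<k$, where $K\chi\le1$. By (10), every product of consecutive matrices in the recursion up to stage $k$ is $\mathrm{Id}+O(K\chi)$. By (10) and independence, each entry of $\Xi_k$ has standard deviation $O(K\kappa/(a\sqrt n))=O(K\chi/\sqrt n)$.

Since $|\hat s|^2\asymp1/n\lesssim\kappa$, it follows that $\kappa_k\le C\kappa$, with $C$ independent of $K$. Fix $K=C/v$ and take $c_*\le1/K$. Then $\alpha_{k+1}\le K\kappa$, and induction gives part 1.

*Step 4: Cancel the old error.* We now have
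$$(1,\phi)\Theta_{n'}=\pi_1(\phi)\,w+\pi_2(\phi)\,\hat s+(1,\phi)\Xi_{n'}.$$
The three terms are independent. The functions $\pi_1,\pi_2$ are affine, with coefficients within $O(\chi)$ of those of $1-\phi$ and $\phi$. If $c_*$ is small, $\pi_1$ has a root $\phi^*$ within $c_1\zeta$ of one. Take
$$w'=(1,\phi^*)\Theta_{n'},\qquad u'=(1,\phi^*-c_1\zeta)\Theta_{n'}.$$
Both are flat by (9). In both, $\pi_2\asymp1$ and the third term has variance $O(1/n)$. The coefficient on $w$ is zero in $w'$ and of order $\zeta$ in $u'$. This gives part 2. ∎

### Lemmas for the Upper Bounds

**Lemma 3** *(Growth) Suppose the statistic is $b$-broad and $\alpha_{n+1}\le(\ln n)^{-3}$ for large $n$. Put $\bar\alpha_k=\sup_{m>k}\alpha_m+\sum_{m>k}\alpha_m/m$. For all large $k$, all $f$ with $|f_m|\le F$ for $m>k$, and all $n>k$,*
$$|X_n^f|\lesssim(n/k)^g\,(\ln n)\,(|\mu_k|+\sigma_k+F\bar\alpha_k).$$

**Proof.** Let $L=\eta+2$ and $H_k=|\mu_k|+\sigma_k+F\sup_{m>k}\alpha_m$. Define
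$$p_n=\alpha_{n+1}(LH_n\ln n+F),\qquad H_{n+1}=H_n+\frac{gH_n+Lp_n}{n+1}.$$
If $k$ is large, $p_n\le2H_n$ for all $n\ge k$.

We claim that $\sigma_n\le H_n$ and $|\mu_n|\le LH_n\ln n$. This holds at $k$. If it holds at $n$, then (6) gives $|X^f_{n+1}-\mu_n|\le\eta H_n+p_n\le LH_n$. By (5), $|\mu_{n+1}|\le LH_n\ln(n+1)$ and
$$\sigma_{n+1}^2\le H_n^2+\frac{2H_n(gH_n+Lp_n)}{n+1}\le H_{n+1}^2 .$$
This proves the claim.

Since $\sum\alpha_{n+1}(\ln n)/n$ converges, the recursion gives $H_n\lesssim(n/k)^g(H_k+F\bar\alpha_k)$. Finally, $|X^f_{n+1}|\le LH_n(1+\ln n)$. ∎

The next lemma says that different batches of signals share one amplification budget.

**Lemma 4** *(Volume) Let $I_1,\dots,I_d$ be disjoint, finite, nonempty sets of cohorts later than $k$. Put $V_m=(X_m(I_1),\dots,X_m(I_d))^\top$ and $Q_j=\sum_{m\in I_j}\alpha_m^2$. For $n>k$ and $R=\sum_{m=k}^{n-1}1/B_m$,*
$$\det\sum_{m\le n}V_mV_m^\top\le\exp\big((\sqrt R+\sqrt d)^2\big)\prod_jQ_j .$$
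*For a $b$-broad statistic, fixed $d$ and large $k$, the exponential factor is at most $n^{D+o(1)}$.*

**Proof.** Let $G_m=\operatorname{diag}(Q_j)+\sum_{i\le m}V_iV_i^\top$, so that $G_k=\operatorname{diag}(Q_j)$. Put $e_m=\alpha_{m+1}/\sqrt{Q_j}$ if $m+1\in I_j$, and $e_m=0$ if $m+1$ lies in none of the sets. Then $\sum e_m^2\le d$.

By (1) and Cauchy–Schwarz, every $p\in\mathbb R^d$ satisfies
$$|p^\top V_{m+1}|\le(B_m^{-1/2}+e_m)\sqrt{p^\top G_mp}.$$
Hence
$$\frac{\det G_{m+1}}{\det G_m}=1+V_{m+1}^\top G_m^{-1}V_{m+1}\le\exp\big((B_m^{-1/2}+e_m)^2\big).$$
Multiply over $m$ and apply Minkowski's inequality. In the $b$-broad case, $R\le D\ln n$. ∎

An arbitrary statistic need not work in batches. The last lemma extracts a batch structure from it.

**Lemma 5** *(Types) For each large integer $t$, let $J_0,J_1,\dots$ be consecutive, finite, nonempty intervals of cohorts, called blocks. Suppose that for each $i\ge i_0$, $\sum_{l\le i}X_n(J_l)\to1$ as $t\to\infty$, uniformly over $n\in J_i$.*

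*Then, along a subsequence of $t$, each block $i\ge i_0$ has a fixed type $l(i)\le i$ and a subset $J_i^*$ with $\#J_i^*\ge\#J_i/t$, with the following property. Fix finitely many blocks of distinct types, and pick any $n_i\in J^*_i$ from each. The square matrix $[X_{n_i}(J_{l(i')})]_{i,i'}$ has smallest singular value bounded away from zero for large $t$, uniformly in the picks.*

**Proof.** For $n\in J_i$, the vector $(X_n(J_0),\dots,X_n(J_i))$ has length bounded away from zero. Normalize it. Partition the unit sphere into at most $t$ cells whose diameters tend to zero, and let $J_i^*$ be the cohorts in the most populated cell.

Along a diagonal subsequence, for each $i$ these normalized vectors converge to a single unit vector. Let $l(i)$ be the index of its last nonzero coordinate. Note that $X_n(J_l)=0$ for $l>i$.

Order the chosen blocks by type. After each row is divided by the length of its vector, the matrix converges to a triangular matrix with nonzero diagonal. The lengths are bounded below, so the claim follows. ∎

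In both applications each type occurs only finitely often. We can then define a *chain* starting at $i_0$: let $l_j=l(i_j)$, and let $i_{j+1}-1$ be the last block of type $l_j$. The types $l_j$ are distinct, and blocks $i_j$ and $i_{j+1}-1$ both have type $l_j$.

### Proposition 3

**Attainment.** Let $\rho=1+\gamma/g$, so that $\gamma=\rho^{-2}$. Fix $\delta>0$ small, and then take $n_{-1}$ large. Apply Lemma 1 with $k=n_{-1}$ and $n=n_0=\lceil n_{-1}^\rho\rceil$ to get $u_0,w_0$. Apply Lemma 2 repeatedly, with $a_j=\delta n_j^{-\gamma}$, to get $n_{j+1},u_{j+1},w_{j+1}$.

As long as the lemma applies,
$$n_j^\rho\le n_{j+1}\le C_\delta n_j^\rho,\qquad |w_j|^2\asymp1/n_{j-1},\qquad |u_j|^2\asymp1/n_{j-2}\quad(j\ge1).$$
These relations keep its hypotheses in force. First, $a_0\le|u_0|^2$, and $a_j\le\delta/n_{j-2}\le|u_j|^2$ for $j\ge1$. Second, $|w_j|^2/a_j\le C'_\delta n_j^{\gamma-1/\rho}$, which is small because $\gamma<1/\rho$.

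In Step 1 of cycle $j\ge1$ we have $k\le1.1n_j$ and $\kappa_k\lesssim1/n_{j-2}$. In the rest of the cycle, $k<n_{j+1}$ and $\kappa_k\lesssim1/n_{j-1}$. In both cases $\kappa_k=O(k^{-\gamma})$.

**Upper bound.** Suppose $\kappa_n\le n^{-\nu}$ for all large $n$, with $\gamma<\nu<1$. Now put $\rho=1+\nu/g$ and $\bar z=1/(\nu\rho)$. Since $\nu\rho^2>1$, we have $\bar z<\rho$. Since $D-1=1+2g$,
$$(D-1)(1-1/\rho)=1+(2\nu-1)/\rho.\tag{11}$$

*Step 1: When a type can be in use.* Fix $q>1$. Let $N=e^t$, and let $J_i$ consist of the cohorts in $(N^{q^i},N^{q^{i+1}}]$. If $\nu q^i>1$, then (4) shows that the weight on signals up to $N$ vanishes uniformly on $J_i$. So Lemma 5 applies.

If block $i$ has type $l$, then $|X_n(J_l)|$ is bounded away from zero on $J_i^*$. On the other hand, (4) and Lemma 3 give
$$X_n(J_l)^2\lesssim N^{q^{l+1}-\nu q^i},\qquad |X_n(J_l)|\le N^{g(q^{i+1}-q^l)-\nu q^l+o(1)}.$$
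For the second bound we take $k=\lfloor N^{q^l}\rfloor$, where $\mu_k=\sigma_k=0$ and $\bar\alpha_k\lesssim k^{-\nu}$.

Hence $\nu q^{i-1}\le q^l\le q^{i+1}/\rho$, and the chain is well defined. Writing $T_j=q^{i_j}$ and $U_j=q^{l_j}$, we obtain
$$\nu q^{-2}T_{j+1}\le U_j\le qT_j/\rho.\tag{12}$$

*Step 2: The shared budget.* Fix $m\ge1$. Apply Lemma 4 to $J_{l_0},\dots,J_{l_m}$, with $n$ the last cohort of block $i_m$. We have $Q_j\lesssim N^{(q-2\nu)U_j}$ and $n\le N^{qT_m}$.

Blocks $i_1-1,\dots,i_m-1,i_m$ have the distinct types $l_0,\dots,l_m$. By the Cauchy–Binet formula and Lemma 5, the determinant is at least a constant times the product of the sizes of their starred subsets. This product is $N^{\Sigma_m+qT_m-o(1)}$, where $\Sigma_m=T_1+\dots+T_m$. Comparing exponents as $t\to\infty$,
$$\Sigma_m\le q(D-1)T_m+(q-2\nu)\sum_{j=0}^mU_j.\tag{13}$$

*Step 3: The contradiction.* Let $z_q=\limsup T_{j+1}/T_j$. By (12), $q\le z_q\le q^3\bar z$. Comparison with a geometric series gives
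$$\liminf_m\Sigma_m/T_m\ge(1-1/z_q)^{-1}.\tag{14}$$
We will let $q\downarrow1$ along a sequence on which $z_q$ converges to some $z\in[1,\bar z]$.

Suppose $\nu\le1/2$. Insert the upper bound from (12) into (13), divide by $\Sigma_m$, and use (14):
$$1\le q(D-1)(1-1/z_q)+(q-2\nu)q/\rho.$$
In the limit, (11) gives $z\ge\rho$. This contradicts $z\le\bar z<\rho$.

Suppose $\nu>1/2$, and take $q<2\nu$. The lower bound from (12) turns (13) into
$$\Sigma_m+(2\nu-q)\nu q^{-2}\Sigma_{m+1}\le q(D-1)T_m.$$
Divide by $T_m$ and let $m\to\infty$ along a sequence with $T_{m+1}/T_m\to z_q$. Using (14) twice and then letting $q\downarrow1$,
$$\Psi(z):=(D-1)(1-1/z)-1-(2\nu-1)\nu z\ge0.$$
But $\Psi$ is increasing on $[1,\bar z]$, because $(2\nu-1)\nu\bar z^2=(2\nu-1)\bar z/\rho<1<D-1$. By (11), $\Psi(\bar z)=(D-1)(1/\rho-1/\bar z)<0$, a contradiction. ∎

### Proposition 4

**Attainment.** We may assume $2/3<r<1$. Choose $h\in(1/3,r/2)$, and write $t_j=\operatorname{slog}n_j$. The $o(1)$ terms below are uniformly small in $j$ when $n_{-1}$ is large.

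Start from Lemma 1 with $k=n_{-1}$ and $t_0=t_{-1}+h+o(1)$. Apply Lemma 2 repeatedly with $a_j=1/\ln^{[1-h]}n_j$. As long as it applies, $\ln n_{j+1}\asymp1/a_j$, because $1/a_j\ge\ln n_j$. Hence
$$t_{j+1}=t_j+h+o(1),\qquad |w_j|^2\asymp\frac1{n_{j-1}},\qquad \frac{a_{j-1}^2}{n_{j-2}}\lesssim|u_j|^2\lesssim\frac1{n_{j-2}}\quad(j\ge1).$$

We check its hypotheses using (3). The slog of $n_{j-1}$ exceeds that of $1/a_j$ by $1-2h+o(1)>0$, so $|w_j|^2\le c_*a_j^3$. The slog of $1/a_j$ exceeds those of $n_{j-2}$ and $1/a_{j-1}$ by $3h-1+o(1)>0$ and $h+o(1)$ respectively. So $a_j\le|u_j|^2$ for $j\ge1$, and this is immediate for $j=0$.

Part 1 of Lemma 2 now gives $\operatorname{slog}\tau_k\ge\operatorname{slog}k-2h-o(1)$. Since $2h<r$, the claim follows.

**Upper bound.** Suppose $\tau_n\ge\varphi(n):=\ln^{[r]}n$ for all large $n$. We may assume $0<r<2/3$. Since $\varphi$ eventually exceeds every power of $\ln n$, Lemma 3 applies with $g=0$ and $\bar\alpha_k\lesssim\varphi(k)^{-1/2}$.

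Let $\delta=(2-3r)/7$ and
$$J_i=\{n:\ t+i\delta<\operatorname{slog}n\le t+(i+1)\delta\}.$$
By (3) and (4), Lemma 5 applies once $i_0\delta>r$. If block $i$ has type $l$, then
$$(i-l-1)\delta\le r,\qquad (i+1-l)\delta\ge1-r.\tag{15}$$
Indeed, if the first inequality failed, (3) and (4) would give $X_n(J_l)\to0$ on $J_i$. If the second failed, Lemma 3 and (3) would give $|X_n(J_l)|\lesssim\ln n/\sqrt{\varphi(k')}\to0$, where $k'$ is the last cohort before $J_l$.

Along the chain, (15) implies $(i_2-i_1)\delta\le2r-1+3\delta$. So for $j=0,1,2$,
$$l_j\delta\le(i_2+1)\delta-1+r\le(i_1-3)\delta.\tag{16}$$
Let $k$ be the last cohort of block $i_1-2$, so that $\operatorname{slog}k=t+(i_1-1)\delta+o(1)$. By (16) and (3), the three sets $J_{l_0},J_{l_1},J_{l_2}$ all end by stage $k^{o(1)}$. For the same reason, $\ln n\le k^{o(1)}$ for every $n$ up to the end of block $i_2$.

Apply Lemma 4 to these three sets, using $Q_j\le\#J_{l_j}$. It gives
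$$\det\sum_{m\le k}V_mV_m^\top\le k^{2+o(1)}.$$
So some unit vector $p\in\mathbb R^3$ has $\sum_{m\le k}(p^\top V_m)^2\le k^{2/3+o(1)}$.

Let $f$ equal $p_j$ on $J_{l_j}$ and zero elsewhere. Then $X_m^f=p^\top V_m$ and $|\mu_k|+\sigma_k\le k^{-1/6+o(1)}$. Lemma 3 with $F=0$ shows that $p^\top V_n\to0$ uniformly on blocks $i_1-1$, $i_1$ and $i_2$. These blocks have the distinct types $l_0,l_1,l_2$, which contradicts Lemma 5. ∎

### Proposition 5

**Attainment.** We first check that Lemma 2 holds with $\zeta=1$ and constants independent of $D$, provided $D_0\le D\le\min(\sqrt n,1/a)$ for a large constant $D_0$. The value of $D$ enters its estimates in three places.

- *Duration.* Since $D^2\le n$, the error in $\ln(S_{k+1}/S_k)$ is uniformly $O(n/k^2)$. So $\omega_k\asymp a(k/k_0)^g$ still holds for $k\le k_1$. In this range $\psi_k-\bar\phi_k\asymp\sqrt D\,\omega_k$, and summing gives $\bar\phi_k\lesssim\omega_k/\sqrt D$. Hence $\omega_{k_1}\asymp D^{-1/2}$ and $\bar\phi_{k_1}\le1/2$. Since $D^{1/(2g)}\asymp1$, we get $k_1\asymp na^{-1/g}$.
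- *Flatness.* For $k_1\le k\le n'$ we have $1-\bar\phi_k=(1-\bar\phi_{k_1})P_{k_1}/P_k\gtrsim1$. So $S_{n'}\gtrsim n'$, which gives (9).
- *Gains.* We have $|\Gamma_k|\lesssim\sqrt D/(k\omega_k)$. Splitting the sums at $k_1$ gives $\sum|\Gamma_k|\lesssim1/(a\sqrt D)+D$ and $\sum|\Gamma_k|^2\lesssim1/(a^2n)+D^2/n$. Since $D\le1/a$, this gives (10).

We may assume that $p$ is large. Take $n_{-2}$ large given $p$, and put $n_{-1}=\lceil e^{2p}n_{-2}\rceil$ and $n_0=\lceil e^{2p}n_{-1}\rceil$. Start from Lemma 1 with $k=n_{-1}$ and $n=n_0$. In cycle $j$ use $D=(\ln n_j)/p$ and $a_j=c/n_{j-2}$, where $c>0$ is small and independent of $p$.

By induction $n_{j+1}/n_j\asymp a_j^{-1/g}\asymp e^{2p}$. The hypotheses persist because $a_j\le|u_j|^2$ and $|w_j|^2/a_j\lesssim e^{-2p}$. For all large $k$, the resulting statistic has $B_k\ge pk/\ln k$ and $\kappa_k\lesssim e^{4p}/k$.

**Upper bound.** Suppose $\kappa_n\le C/n$ for all large $n$. Fix an integer $K\ge4C/v_c$, and let $I=\{k+1,\dots,2Kk\}$, with $k$ large. For $Kk<m\le2Kk$, (4) bounds the weight of $x_m$ on the first $k$ signals by $1/2$. So $X_m(I)\ge1/2$ for these $m$.

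Since $\sum_{m\in I}\alpha_m^2=O(1/k)$, Lemma 4 with $d=1$ gives
$$\sum_{m=k}^{2Kk}1/B_m\ge(2-o(1))\ln k.$$
If $B_n\ln n/n\to\infty$, the left side is $o(\ln k)$, a contradiction. ∎
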